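\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fH}{\mathfrak H}
\newcommand{\sM}{\mathsf M}
\newcommand{\sN}{\mathsf N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmax}{argmax}
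\DeclareMathOperator{\softmax}{softmax}

\title{Sharp Rates for Classification with a Random Teacher:\\ An Equivalence with Class-Probability Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU teachers that satisfy Tsybakov's noise condition with exponent one are learned at the minimax rate $n^{-2/3}$, and random teachers have been used to justify that condition. We show that a random teacher gives much more than the noise condition does, in every model class. If the output biases of a softmax teacher are random, any estimator of the class probabilities can be turned into a classifier whose excess risk is at most a constant times the \emph{squared} Hellinger risk of the estimator. The bound is therefore linear in the excess cross-entropy. It needs no assumption on the margin, the inputs or the rest of the teacher. For bounded logits we prove a converse, so the two problems have the same optimal rates. Classes with metric entropy $\delta^{-\alpha}$ have the exact rate $n^{-2/(2+\alpha)}$. Random ReLU teachers with $S$ weights and $L$ layers are learned at the rate $\tilde O(SL/n)$, while empirical 0-1 loss minimization stays at $n^{-2/3}$ for almost every bias.
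\end{abstract}

\section{Introduction}

Deep classifiers are trained with the cross-entropy loss and judged by their error rate. In practice, they succeed on inputs whose dimension is far beyond the reach of classical nonparametric methods. A statistical explanation should say how fast their error rate can approach that of the Bayes classifier on a typical problem.

For regression and probability estimation, the corresponding theory is well developed. The optimal squared error is determined by metric entropy \cite{YB99}, and deep networks nearly attain it on compositional classes \cite{SH20}.

Passing from these results to classification is costly. A squared error $H$ in the class probabilities guarantees an excess risk of only $H^{1/2}$ \cite{Z04,BJM06}, and this loss is in general unavoidable in the minimax sense \cite{Y99}. Under Tsybakov's noise condition with exponent one, which describes a logit that crosses zero with nonzero slope, the guarantee improves to $H^{2/3}$.

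Hu, Shang and Cheng \cite{HSC20} studied classification in a teacher-student setting, where the data are generated by a ReLU network. They argued that a teacher with random weights satisfies the noise condition with exponent one. Under that condition they obtained the minimax rate $n^{-2/3}$, up to a power of $\log n$ that grows with the square of the dimension. Their analysis uses the randomness of the teacher only to verify the noise condition. This leaves open how well a random teacher can actually be learned.

In this paper, we answer that question for arbitrary classes of softmax teachers. Only the output biases need to be random. The rest of the teacher and the input distribution may be chosen by an adversary. There are three results.
\begin{itemize}
\item Any learner with squared Hellinger risk $H$ from $m$ observations yields a classifier with expected excess risk $O(H)$ from $4m$ observations, up to an exponentially small term (Theorem \ref{thm:upper}). The exponents $1/2$ and $2/3$ are replaced by $1$.
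\item For every class with bounded logits, once the biases range widely enough, the optimal classification rate \emph{equals} the minimax squared Hellinger rate, without logarithmic factors (Theorem \ref{thm:equiv}).
\item Random ReLU teachers with $S$ weights and depth $L$ are learned at the rate $\tilde O(SL/n)$, and the factor $S/n$ cannot be improved in general (Theorem \ref{thm:relu}). The 0-1 loss minimizer does not attain this rate (Proposition \ref{prop:erm}).
\end{itemize}

The difficulty is as follows. For a \emph{fixed} distribution, averaging the classification regret over decision thresholds gives a squared error. A random bias, however, moves the distribution together with the threshold, and a learner may concentrate its errors at the one threshold that matters. We would like to hide the threshold by training on data from a shifted teacher, but producing such data requires knowing the teacher. Our main technical contribution is a multiscale way around this circle. We show that a shift of size $w$ can be emulated at a cost of about $wH$, provided the regret is averaged over a window of thresholds of width $w$. These costs are summable over dyadic values of $w$.

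\paragraph{Existing Works}
Minimax rates under noise conditions are known for VC classes \cite{MN06,HWX26}, smooth regression functions \cite{AT07} and compositional classes learned by deep networks \cite{ZSZ25}; see also \cite{KOK21}. With exponent one, they are slower by a power of $n$ than the rates below, unless the model permits good pointwise estimation. Such exceptions include regular parametric models \cite{E75} and H\"older classes with design density bounded below \cite{AT07}. Very fast teacher-student rates hold under a hard margin \cite{TZZ25}. Learning curves of random deep networks have been computed with the replica method in a proportional limit \cite{CKZ23}. The square-root lower bound of \cite{FW21} for smooth surrogate losses concerns a worst-case predictor and distribution, so it does not conflict with our linear bound.

Several ingredients are borrowed. The identity between threshold-averaged regret and proper scoring rules goes back to \cite{S89}. It underlies the probing reduction \cite{LZ05}, which is the closest predecessor of our converse. That reduction uses cost-proportionate rejection sampling \cite{ZLA03}, which changes the input distribution; here the input distribution must be kept fixed. Subsampling guided by a pilot estimate appears in \cite{FH14}, and our exponential weights step is a standard PAC-Bayesian argument \cite{C07}. The formulation is an instance of smoothed analysis \cite{ST04}, which in learning theory has been applied to inputs \cite{BDGR22,CKKMS24} and to predictions \cite{GSTT26}. To our knowledge, the multiscale argument and the resulting equivalence are new.

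\paragraph{Notations}
Let $[K]=\{1,\dots,K\}$, let $\Delta$ be the set of probability vectors on $[K]$, and let $Q_a=[-a,a]^K$. The Lebesgue average over $I$ is written $\avg_{t\in I}$. For $p,q\in\Delta$ put $h^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$. Recall that $\|p-q\|_1\le 2h(p,q)$ and $h^2(p,q)\le\min\{2,\KL(p\|q)\}$. Ties in $\argmax$ go to the smallest index. The constants $C,c>0$ may change from line to line and are universal unless stated otherwise. The relations $\lesssim$ and $\asymp$ hide factors that do not depend on $n$, and $\tilde O$ hides logarithms. All estimators are measurable and may be randomized.

\section{Preliminary}

\subsection{Neural Network Setup}
Let $\sigma(z)=\max\{z,0\}$. For $L,B\ge1$, the class $\cF(L,N,S,B)$ consists of the ReLU networks $f:[0,1]^d\to\RR^K$ with $L$ hidden layers, all widths (including $d$ and $K$) at most $N$, and at most $S$ nonzero parameters, each bounded by $B$ in absolute value. The $K$ output biases always count towards $S$. Rounding the parameters to a grid, as in \cite[Lemma 5]{SH20}, bounds the covering numbers by
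\begin{equation}\label{eq:cover}
\log\cN\bigl(\delta,\cF(L,N,S,B),\|\cdot\|_\infty\bigr)\le CS\{L\log(2BN)+\log(1/\delta)\},\qquad 0<\delta\le1.
\end{equation}
Networks are needed only in Section \ref{sec:relu}.

\subsection{Classification and Probability Estimation}
Let $\cX$ be any measurable space and $K\ge2$. A distribution on $\cX\times[K]$ is written $P=(\mu,\eta)$, where $\mu$ is the law of $X$ and $\eta:\cX\to\Delta$ gives the class probabilities. The excess risk of a classifier $G:\cX\to[K]$ is
\[
\cE(G;P)=\int\bigl\{\max_y\eta_y(x)-\eta_{G(x)}(x)\bigr\}\,\mu(dx).
\]
If $\hat G$ is trained on $n$ independent observations from $P$, we write $\cE_n(\hat G;P)=\EE\,\cE(\hat G;P)$.

A \emph{learner} $A$ maps a sample to a function $\hat\eta:\cX\to\Delta$. Its risk with $m$ observations is
\[
H_m(A;P)=\EE\,h_\mu^2(\hat\eta,\eta),\qquad h^2_\mu(\hat\eta,\eta)=\int h^2(\hat\eta(x),\eta(x))\,\mu(dx).
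\]
This is at most its expected excess cross-entropy.

For $p\in\Delta$ and $b\in\RR^K$ define
\[
Z_b(p)=\sum_yp_ye^{b_y},\qquad p^b_y=\frac{p_ye^{b_y}}{Z_b(p)},\qquad P^b=(\mu,\eta^b).
\]
If $\eta=\softmax(f)$, then $\eta^b=\softmax(f+b)$. So $P^b$ is obtained by adding $b$ to the output biases of the teacher, and $(P^b)^s=P^{b+s}$. For $t\in Q_a$ we have $e^{-a}\le Z_t(p)\le e^a$ and
\begin{equation}\label{eq:shift}
\|p^t-p\|_1\le e^{2a}-1,\qquad h(p^t,q^t)\le2e^ah(p,q),\qquad \KL(p\|p^t)\le a^2/2.
\end{equation}
The first bound is immediate. The second follows by applying $\bigl\|v/\|v\|-v'/\|v'\|\bigr\|\le2\|v-v'\|/\|v\|$ to the vectors $(\sqrt{p_ye^{t_y}})_y$ and $(\sqrt{q_ye^{t_y}})_y$. The third is Hoeffding's lemma.

\section{Random Teacher Framework for Classification}

In this section, an arbitrary distribution $P$ is fixed first. A bias vector $b$ is then drawn once from a density $\rho$. The training and test data both come from $P^b$, and the student knows neither $P$ nor $b$.

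\subsection{Training with an Arbitrary Student}

For $\tau>0$ let $\rho_\tau(b)=\sup_{\|s\|_\infty<\tau}\rho(b+s)$. The first theorem holds for each teacher separately.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. For every $K\ge2$, $m\ge1$, $\tau\in(0,1]$ and every learner $A$, there is a classifier $\hat G$ such that, for every $P$ and every measurable $\rho\ge0$,
\begin{equation}\label{eq:main}
\int\cE_{4m}(\hat G;P^b)\,\rho(b)\,db\;\le\;\frac C\tau\int\bigl\{H_m(A;P^b)+e^{-m/7}\bigr\}\,\rho_\tau(b)\,db.
\end{equation}
It has the form $\hat G(x)=\argmax_y\hat\eta_y(x)e^{t_y}$, where $t\in Q_\tau$ and $\hat\eta$ is either the output of $A$ on $m$ of the observations or the uniform vector.
\end{theorem}

Thus the classifier is the student itself, trained on a suitable subsample, with its output biases moved slightly. The following assumption covers uniform, Gaussian and truncated Gaussian biases.
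\begin{itemize}
\item[(A1)] The coordinates of $b$ are independent and have unimodal densities bounded by $M$.
\end{itemize}
Under (A1) we have $\int\rho_\tau\le(1+2\tau M)^K$, which is at most $e$ for $\tau=1/(1+2KM)$. Hence
\begin{equation}\label{eq:A1}
\EE_b\,\cE_{4m}(\hat G;P^b)\le C(1+KM)\Bigl\{\sup_{b:\,\rho_\tau(b)>0}H_m(A;P^b)+e^{-m/7}\Bigr\}.
\end{equation}
The learner need not be well specified, because its approximation error is part of $H_m$. At the price of a logarithm, the average over $b$ can be removed.

\begin{corollary}\label{cor:ae}
For every learner $A$ there are classifiers $\hat G_n$ with the following property. Let $r_m\ge e^{-m/7}$ be nonincreasing, and let $P$ satisfy $\sup_{b\in Q_a}H_m(A;P^b)\lesssim r_m$ for each $a$. Then, for Lebesgue-almost every $b$,
\[
\cE_n(\hat G_n;P^b)=o\bigl(r_{\lceil n/8\rceil}\log^2n\bigr).
\]
\end{corollary}

\begin{remark}[Bayesian Students]
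Let $P$ be drawn from any prior, and let $b$ be independent of it, with $\log\rho$ being $\ell$-Lipschitz in the supremum norm. Then $\rho_\tau\le e\rho$ for $\tau=1/(1+\ell)$. The classifier that predicts the most probable label under the posterior has the smallest average risk, so it inherits the bound. Its average excess risk with $4m$ observations is at most $C(1+\ell)$ times the sum of $e^{-m/7}$ and the average excess cross-entropy of the posterior predictive with $m$ observations.
\end{remark}

We next show that the bound is sharp for each class of teachers with bounded logits. Let $\mathcal P$ be any family of distributions, and let $F,R>0$ satisfy the following.
\begin{itemize}
\item[(A2)] $|\log(\eta_y(x)/\eta_{y'}(x))|\le F$ for all $(\mu,\eta)\in\mathcal P$ and all $x,y,y'$, and $R\ge8F$.
\end{itemize}
Define the optimal risks of the two problems by
\[
\fC_n=\inf_{\hat G}\sup_{P\in\mathcal P}\avg_{b\in Q_R}\cE_n(\hat G;P^b),\qquad
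\fH_n=\inf_A\sup_{P\in\mathcal P}\sup_{b\in Q_{2R}}H_n(A;P^b).
\]

\begin{theorem}\label{thm:equiv}
Assume (A2). There is a constant $C=C(K,F,R)$ such that
\begin{equation}\label{eq:eq1}
\fC_{4n}\le C(\fH_n+e^{-n/7}).
\end{equation}
Moreover, for every $\delta>0$ there is $c>0$ such that, for all $n\ge1/c$,
\begin{equation}\label{eq:eq2}
\fH_{3n}\le C\,\fC_{\lfloor cn\rfloor}+\delta\,\fH_n+Ce^{-cn/4}.
\end{equation}
Consequently, for every positive nonincreasing sequence with $r_n\lesssim r_{3n}$,
\[
\fC_n\lesssim r_n\iff\fH_n\lesssim r_n,\qquad\text{and}\qquad \fC_n\asymp r_n\iff\fH_n\asymp r_n.
\]
\end{theorem}

The condition on $r_n$ admits all rates $n^{-u}(\log n)^v$ with $u>0$. The converse needs some lower bound on $R$. Indeed, if the first logit always exceeds the others by more than $2R$, then $\fC_n=0$.

Theorem \ref{thm:equiv} lets us read classification rates from metric entropy. Let $\mathcal M$ be a family of input distributions and put $\|f\|_{\mathcal M}=\sup_{\mu\in\mathcal M}\|f\|_{L_2(\mu)}$.

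\begin{corollary}\label{cor:entropy}
Let $\mathcal T$ be a class of logit functions normalized by $f_1=0$, and let $\mathcal P=\{(\mu,\softmax f):\mu\in\mathcal M,\ f\in\mathcal T\}$ satisfy (A2). Suppose that, for some $\alpha>0$ and $\mu_0\in\mathcal M$, both $\log\cN(\delta,\mathcal T,\|\cdot\|_{\mathcal M})$ and $\log\cN(\delta,\mathcal T,L_2(\mu_0))$ have order $\delta^{-\alpha}$ as $\delta\to0$. Then
\[
\fC_n\asymp n^{-2/(2+\alpha)}.
\]
\end{corollary}

\begin{remark}[Comparison with the Noise Condition]
For $\beta$-H\"older teachers on $[0,1]^d$ and bounded design densities, $\alpha=d/\beta$. The optimal rates are as follows.
\begin{center}
\begin{tabular}{ccc}
worst case \cite{Y99} & noise exponent one \cite{AT07} & random bias\\ \hline
\rule{0pt}{3ex}$n^{-\beta/(2\beta+d)}$ & $n^{-2\beta/(3\beta+d)}$ & $n^{-2\beta/(2\beta+d)}$
\end{tabular}
\end{center}
For compositions of $\beta$-H\"older functions of $d_*$ variables with $\beta\ge1$, the entropy is $O(\delta^{-d_*/\beta})$, and the upper bound becomes $n^{-2\beta/(2\beta+d_*)}$. The minimax rate for compositional class probabilities under noise exponent one is $n^{-2\beta/(3\beta+d_*)}$ \cite{ZSZ25}.
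\end{remark}

\subsection{Proof of Theorem \ref{thm:upper}}

We begin with two lemmas. In both, $I\subset Q_a$ is an axis-parallel cube of side $2w$, so that $w\le a$.

The first lemma concerns a single input. For measurable $\phi:I\to[K]$ and $p\in\Delta$, put
\[
g_y(\phi)=\avg_{t\in I}e^{t_y}\II\{\phi(t)=y\},\qquad \phi^p(t)=\argmax_yp_ye^{t_y},\qquad
\reg(\phi,p)=\sum_yp_y\{g_y(\phi^p)-g_y(\phi)\}.
\]
Let $E_y\subset I$ be the set on which exactly one of $\phi$ and $\phi^p$ equals $y$, and let $\chi_y=|E_y|/|I|$.

\begin{lemma}\label{lem:window}
For all $\phi$ and all $p,q\in\Delta$,
\begin{align}
\sum_yp_y\chi_y^2&\le\frac{4e^a}{w}\,\reg(\phi,p),\label{eq:w1}\\
\sum_yp_y\{g_y(\phi^p)-g_y(\phi)\}^2&\le\frac{4e^{3a}}{w}\,\reg(\phi,p),\label{eq:w2}\\
\reg(\phi^q,p)&\le\frac{8e^{3a}}{w}\,h^2(p,q).\label{eq:w3}
\end{align}
\end{lemma}

\begin{proof}
Let $t$ be uniform on $I$. Then $\reg(\phi,p)=\EE\xi$, where $\xi=\max_jp_je^{t_j}-p_{\phi(t)}e^{t_{\phi(t)}}\ge0$. On $E_y$ we have $\xi\ge\xi_y:=|p_ye^{t_y}-\max_{j\ne y}p_je^{t_j}|$.

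Suppose $p_y>0$. Given the other coordinates, $p_ye^{t_y}$ has density at most $e^a/(2wp_y)$. Hence $\PP(\xi_y\le v)\le e^av/(wp_y)$, and
\[
\EE[\xi\II_{E_y}]\ge\int_0^\infty\Bigl(\chi_y-\frac{e^av}{wp_y}\Bigr)_+dv=\frac{wp_y\chi_y^2}{2e^a}.
\]
Each $t$ lies in at most two of the sets $E_y$, so summing over $y$ gives \eqref{eq:w1}. Since $|g_y(\phi^p)-g_y(\phi)|\le e^a\chi_y$, we also get \eqref{eq:w2}.

For \eqref{eq:w3}, let
\[
\Sigma=\reg(\phi^q,p)+\reg(\phi^p,q)=\sum_y(p_y-q_y)\{g_y(\phi^p)-g_y(\phi^q)\}.
\]
We have $\sum_y(p_y-q_y)^2/(p_y+q_y)\le2h^2(p,q)$, with $0/0=0$. The Cauchy--Schwarz inequality and \eqref{eq:w2}, applied at both $p$ and $q$, give $\Sigma^2\le2h^2(p,q)\cdot4e^{3a}\Sigma/w$.
\end{proof}

A \emph{rule} is a measurable map $\psi:\cX\times\RR^k\to[K]$ with $k=K$. We regard $\psi(\cdot,t)$ as a classifier intended for $P^t$, and set
\[
\cE_I(\psi;P)=\avg_{t\in I}\cE(\psi(\cdot,t);P^t),\qquad
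\cR_I(\psi;P)=\int\reg(\psi(x,\cdot),\eta(x))\,\mu(dx).
\]
At each $(x,t)$ the two integrands differ by the factor $Z_t(\eta(x))$. Writing $(T_s\psi)(x,t)=\psi(x,t-s)$, we therefore have
\begin{equation}\label{eq:ER}
e^{-a}\cE_I\le\cR_I\le e^a\cE_I,\qquad\qquad \cE_I(T_s\psi;P)=\cE_{I-s}(\psi;P^s).
\end{equation}

A \emph{$\lambda$-sample} is an i.i.d.\ sample whose size is an independent Poisson variable with mean $\lambda$. A \emph{procedure} $\sM$ maps samples of any size to rules. For a $\lambda$-sample $\cD$ from $P$, define
\[
V_\lambda(\sM,I;P)=\EE\,\cE_I(\sM(\cD);P),\qquad \bar H_\lambda(A;P)=\EE\,h^2_\mu(A(\cD),\eta).
\]

The next lemma is the key step. It says that data from $P$ can be used almost as if they came from $P^s$, although $P$ is unknown.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $s\in Q_a$, $\epsilon\in(0,1/2]$ and $\lambda,\gamma>0$, and put $\theta=e^{2a}/(1-\epsilon)$. Let $\sM$ be a procedure and $\tilde A$ a learner, called the pilot. There is a procedure $\sM'$ such that, for every $P$,
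\begin{equation}\label{eq:transfer}
V_{(1+\gamma)\theta\lambda}(\sM',I;P)\le\theta\Bigl\{V_\lambda(\sM,I-s;P^s)+\frac{16a^2e^{6a}}{\epsilon^2\gamma w}\,\bar H_{\theta\lambda}(\tilde A;P)\Bigr\}.
\end{equation}
The output of $\sM'$ is $T_s$ applied to the output of $\sM$ on a subsample.
\end{lemma}

\begin{proof}
\emph{Construction.} Split the data at random into two independent parts: a $\theta\lambda$-sample $\cD=(X_i,Y_i)_i$ and a $v$-sample $\cD'$, where $v=\gamma\theta\lambda$. Draw the internal randomness of $\sM$ and $\tilde A$ once, independently of the data. For each set $U$ of indices of $\cD$, let $\psi_U=T_s\sM(\cD_U)$.

Define the retention probability
\[
\pi(p,y)=\frac{e^{s_y}}{\theta Z_s(p)}\in(0,1-\epsilon].
\]
Let $\tilde\eta_i$ be the output of $\tilde A$ on $\cD$ with its $i$th point removed. Let $\tilde\nu$ be the law of the random set that contains each $i$ independently with probability $\pi(\tilde\eta_i(X_i),Y_i)$. The procedure $\sM'$ returns $\psi_U$, where $U$ is drawn from
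\[
\hat\nu(U)\propto\tilde\nu(U)\exp\Bigl\{\zeta\sum_{(x,y)\in\cD'}g_y(\psi_U(x,\cdot))\Bigr\},\qquad \zeta=\frac{\epsilon w}{4e^{3a}}.
\]
This construction does not involve $P$. Below, square brackets denote averages over $U$.

\emph{An oracle subsample.} Define $\nu$ in the same way as $\tilde\nu$, but with the true $\eta$ in place of $\tilde\eta_i$. We have $\eta_y\pi(\eta,y)=\eta^s_y/\theta$. By Poisson thinning, if $U\sim\nu$ then $\cD_U$ is exactly a $\lambda$-sample from $P^s$. With \eqref{eq:ER}, this gives
\begin{equation}\label{eq:oracle}
\EE\,\nu[\cE_I(\psi_U;P)]=V_\lambda(\sM,I-s;P^s).
\end{equation}

For $p,q\in\Delta$, the coordinates of $q-p$ sum to zero, so
\[
|Z_s(q)-Z_s(p)|=\Bigl|\sum_y(q_y-p_y)(e^{s_y}-1)\Bigr|\le2ae^ah(p,q).
\]
Put $\pi=\pi(p,y)$ and $\tilde\pi=\pi(q,y)$. The relative entropy between the corresponding Bernoulli laws is at most
\begin{equation}\label{eq:bern}
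\frac{(\pi-\tilde\pi)^2}{\tilde\pi(1-\tilde\pi)}\le\frac1\epsilon\Bigl(\frac{Z_s(q)}{Z_s(p)}-1\Bigr)^2\le\frac{4a^2e^{4a}}{\epsilon}h^2(p,q).
\end{equation}
Given the size $|\cD|$, the point $X_i$ is independent of $\tilde\eta_i$. Also $j\,\PP(|\cD|=j)=\theta\lambda\,\PP(|\cD|=j-1)$. Summing \eqref{eq:bern} over $i$ therefore yields
\begin{equation}\label{eq:KL}
\EE\,\KL(\nu\|\tilde\nu)\le\frac{4a^2e^{4a}}{\epsilon}\,\theta\lambda\,\bar H_{\theta\lambda}(\tilde A;P).
\end{equation}

\emph{Competing with the oracle.} Let $\EE'$ denote expectation over $\cD'$ alone. Put
\[
D_U(x,y)=g_y(\phi^{\eta(x)})-g_y(\psi_U(x,\cdot)),\qquad \hat D_U=\sum_{(x,y)\in\cD'}D_U(x,y),\qquad \cR_U=\cR_I(\psi_U;P).
\]
Then $\int D_U\,dP=\cR_U$ and $\zeta|D_U|\le\zeta e^a\le1$. By \eqref{eq:w2}, $\zeta\int D_U^2\,dP\le\epsilon\cR_U$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
\[
\EE'e^{-\zeta\hat D_U}=\exp\Bigl\{v\int(e^{-\zeta D_U}-1)\,dP\Bigr\}\le e^{-(1-\epsilon)\zeta v\cR_U}.
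\]
So $\Xi_U=(1-\epsilon)\zeta v\cR_U-\zeta\hat D_U$ satisfies $\EE'\tilde\nu[e^{\Xi_U}]\le1$. The variational inequality $\hat\nu[\Xi_U]\le\KL(\hat\nu\|\tilde\nu)+\log\tilde\nu[e^{\Xi_U}]$ and Jensen's inequality give
\[
(1-\epsilon)\zeta v\,\EE'\hat\nu[\cR_U]\le\EE'\bigl\{\zeta\hat\nu[\hat D_U]+\KL(\hat\nu\|\tilde\nu)\bigr\}.
\]
Since $\hat\nu\propto\tilde\nu e^{-\zeta\hat D_U}$, it minimizes the expression in braces among all laws of $U$. Replacing it by $\nu$, which does not depend on $\cD'$, we obtain
\[
(1-\epsilon)\,\EE'\hat\nu[\cR_U]\le\nu[\cR_U]+\frac{\KL(\nu\|\tilde\nu)}{\zeta v}.
\]
Take expectations and apply \eqref{eq:ER}, \eqref{eq:oracle} and \eqref{eq:KL}. This proves \eqref{eq:transfer}.
\end{proof}

The error term in \eqref{eq:transfer} is proportional to $a^2/w$. It is large for a single shift of constant size and a narrow window. It is small when the shift and the window shrink together, which is how we use the lemma.

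\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $k\ge0$ set
\[
w_k=2^{-k}\tau/16,\qquad \epsilon_k=2^{-k/4}/100,\qquad \theta_k=\frac{e^{2w_{k+1}}}{1-\epsilon_k},
\]
and let $\lambda_0=2m$ and $\lambda_{k+1}=(1+\epsilon_k)\theta_k\lambda_k$. We have
\[
\prod_{k\ge0}(1+\epsilon_k)\theta_k\le\exp\Bigl(2w_0+3\sum_k\epsilon_k\Bigr)<\frac32,
\]
so $2m\le\lambda_k\le3m$ for all $k$.

Let $\tilde A$ apply $A$ to the first $m$ points of a sample, and return the uniform vector if there are fewer. A Poisson variable with mean at least $2m$ is smaller than $m$ with probability at most $e^{-m/4}$. Hence, for $\lambda\ge2m$,
\[
\bar H_\lambda(\tilde A;P^b)\le H(b):=H_m(A;P^b)+2e^{-m/4}.
\]

We construct procedures $\sM_k$ and track $\Phi_k(b)=V_{\lambda_k}(\sM_k,Q_{w_k};P^b)$. The procedure $\sM_0$ returns the rule $(x,t)\mapsto\argmax_y\hat\eta_y(x)e^{t_y}$, where $\hat\eta$ is the output of $\tilde A$. By \eqref{eq:w3} and \eqref{eq:ER},
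\begin{equation}\label{eq:base}
\Phi_0(b)\le CH(b)/\tau.
\end{equation}

The procedure $\sM_{k+1}$ draws $s$ uniformly from $\{\pm w_{k+1}\}^K$. It then applies Lemma \ref{lem:transfer} to $\sM_k$ with pilot $\tilde A$ and
\[
I=Q_{w_{k+1}},\qquad a=w=w_{k+1},\qquad \epsilon=\gamma=\epsilon_k,\qquad\lambda=\lambda_k.
\]
Since $w_{k+1}/\epsilon_k^3\le C2^{-k/4}$, we get
\begin{equation}\label{eq:rec}
\Phi_{k+1}(b)\le\theta_k\Bigl\{2^{-K}\sum_sV_{\lambda_k}(\sM_k,Q_{w_{k+1}}-s;P^{b+s})+C2^{-k/4}H(b)\Bigr\}.
\end{equation}

Multiply \eqref{eq:rec} by $\rho_{w_{k+1}}(b)$ and integrate. In the term indexed by $s$, substitute $u=b+s$ and use $\rho_{w_{k+1}}(u-s)\le\rho_{w_k}(u)$. The $2^K$ cubes $Q_{w_{k+1}}-s$ tile $Q_{w_k}$, so
\[
2^{-K}\sum_sV_{\lambda_k}(\sM_k,Q_{w_{k+1}}-s;P^u)=\Phi_k(u).
\]
It follows that
\[
\int\Phi_{k+1}\,\rho_{w_{k+1}}\le\theta_k\Bigl\{\int\Phi_k\,\rho_{w_k}+C2^{-k/4}\int H\rho_\tau\Bigr\}.
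\]
Iterating from \eqref{eq:base} and using $\rho\le\rho_{w_J}$, we obtain
\begin{equation}\label{eq:allJ}
\int\Phi_J\,\rho\le\frac C\tau\int H\rho_\tau\qquad\text{for every }J.
\end{equation}

Finally, choose $J$ with $e^{2w_J}-1\le e^{-m}$. Draw a Poisson sample size with mean $\lambda_J\le3m$. It exceeds $4m$ with probability at most $e^{-m/7}$, and in that case we return the constant label $1$. Otherwise we run $\sM_J$ on that many observations and return its classifier at a uniform point $t\in Q_{w_J}$. By \eqref{eq:shift}, the excess risks of any classifier under $P^b$ and $P^{b+t}$ differ by at most $2e^{-m}$. Thus
\[
\cE_{4m}(\hat G;P^b)\le\Phi_J(b)+3e^{-m/7},
\]
and \eqref{eq:main} follows from \eqref{eq:allJ}. The point $t$ and all the translations add up to a vector in $Q_{w_0}$, so $\hat G$ has the stated form.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ae}]
For $2^{j+2}\le n<2^{j+3}$, use the classifier of Theorem \ref{thm:upper} with $m=2^j$ and $\tau=1$. Call its expected excess risk $\cE^{(j)}(b)$. Taking $\rho=\II_{Q_a}$ shows that $\sum_jj^{-2}\cE^{(j)}(b)/r_{2^j}$ is integrable over each $Q_a$. Its terms therefore tend to zero for almost every $b$.
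\end{proof}

\subsection{Proof of Theorem \ref{thm:equiv}}

Inequality \eqref{eq:eq1} is \eqref{eq:A1} with $M=1/(2R)$, because then $\tau\le R$. To prove \eqref{eq:eq2}, we run the multiscale construction in the opposite direction, from narrow windows to wide ones.

\begin{proof}
Constants may now depend on $K,F,R$. They do not depend on the parameter $\Gamma\ge1$ introduced below, unless written $C_\Gamma$.

Take a classifier $\hat G$ using $m$ observations and a learner $A$ using $n$ observations. Let $\mathfrak c$ and $\mathfrak h$ be their worst-case risks, as in the definitions of $\fC_m$ and $\fH_n$. Fix $P\in\mathcal P$ and abbreviate $\cE_m(b)=\cE_m(\hat G;P^b)$. None of the constructions depends on $P$.

\emph{Step 1: from a classifier to a rule.}
Let $w_k=6F2^{-k}$, $\epsilon_k=2^{-k/4}/2$ and $\theta_k=e^{2w_k}/(1-\epsilon_k)$. Choose $J$ with $m(e^{2w_J}-1)\le e^{-m/4}$. Put $\lambda_J=2m$ and $\lambda_k=(1+\Gamma\epsilon_k)\theta_k\lambda_{k+1}$. Then $\prod_k\theta_k\le C$ and $\lambda_0\le C_\Gamma m$, uniformly in $J$.

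For each function $q:\cX\to\Delta$ we define procedures $\sN_J^q,\dots,\sN_0^q$, and we write $\Psi_k(b,q)=V_{\lambda_k}(\sN_k^q,Q_{w_k};P^b)$.

The procedure $\sN_J^q$ trains $\hat G$ on the first $m$ points and returns the rule $(x,t)\mapsto\hat G(x)$. If there are too few points, it returns any fixed rule. For $t\in Q_{w_J}$, the laws of $m$ observations from $P^b$ and from $P^{b+t}$ are within $e^{-m/4}$ in total variation, by \eqref{eq:shift}. Hence
\[
\Psi_J(b,q)\le\avg_{t\in Q_{w_J}}\cE_m(b+t)+2e^{-m/4}.
\]

To define $\sN_k^q$, apply Lemma \ref{lem:transfer} for each $s\in\{\pm w_{k+1}\}^K$, with the pilot that always returns $q$ and with
\[
\sM=\sN_{k+1}^{q^s},\quad I=s+Q_{w_{k+1}},\quad a=w_k,\quad\epsilon=\epsilon_k,\quad\gamma=\Gamma\epsilon_k,\quad\lambda=\lambda_{k+1}.
\]
Run the resulting $2^K$ procedures on the same sample, and use each output on its own cube. These cubes tile $Q_{w_k}$, so
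\[
\Psi_k(b,q)\le\theta_k\Bigl\{2^{-K}\sum_s\Psi_{k+1}(b+s,q^s)+\frac{C2^{-k/4}}{\Gamma}h^2_\mu(q,\eta^b)\Bigr\}.
\]
When this recursion is unrolled, every accumulated shift $t$ lies in $Q_{6F}$. For such $t$, \eqref{eq:shift} gives $h_\mu^2(q^t,\eta^{b+t})\le Ch_\mu^2(q,\eta^b)$. Therefore
\begin{equation}\label{eq:Psi0}
\Psi_0(b,q)\le C\Bigl\{\avg_{t\in Q_{6F}}\cE_m(b+t)+e^{-m/4}+\Gamma^{-1}h^2_\mu(q,\eta^b)\Bigr\}.
\end{equation}

\emph{Step 2: centering.}
Suppose we have $3n$ observations from $P^u$, where $u\in Q_{2R}$ is unknown. Split them into three equal parts. Let $q$ be the output of $A$ on the first part.

The class frequencies $\omega_y=P^u(Y=y)$ are at least $e^{-F-4R}/K$. By (A2), they satisfy $|\log(\omega_y/\omega_1)-(u_y-u_1)|\le F$. Let $\hat\omega_y$ be their empirical versions from the second part, and set $s_y=-\log(\hat\omega_y/\hat\omega_1)$. Replace $s$ by $0$ if it is undefined or lies outside $Q_{4R+2F}$.

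By Hoeffding's inequality, all the logarithmic ratios are estimated to within $F$, except with probability $Ce^{-c_0n}$, where $c_0=c_0(K,F,R)\in(0,1/6]$. On this good event,
\[
z:=u+s-u_1(1,\dots,1)\in Q_{2F},\qquad z_1=0,\qquad (P^u)^s=P^z.
\]

Condition on the first two parts. Apply Lemma \ref{lem:transfer} once more, with shift $s$, constant pilot $q$ and
\[
\sM=\sN_0^{q^s},\quad I=s+Q_{6F},\quad a=4R+8F,\quad\epsilon=1/2,\quad\gamma=\Gamma,\quad\lambda=\lambda_0.
\]
Write the output as $T_s\psi$. Since $z+Q_{6F}\subset Q_R$, relations \eqref{eq:ER}, \eqref{eq:transfer} and \eqref{eq:Psi0} give, on the good event,
\begin{equation}\label{eq:psi}
\EE\bigl[\cE_{Q_{6F}}(\psi;P^z)\mid q,s\bigr]\le C\bigl\{\mathfrak c+e^{-m/4}+\Gamma^{-1}h_\mu^2(q,\eta^u)\bigr\}.
\end{equation}

This step needs a Poisson sample of mean at most $C_\Gamma m$. Take $m=\lfloor cn\rfloor$ with $c\le c_0$ so small that this mean is at most $n/2$. The third part then supplies the sample, except with probability at most $e^{-n/6}$. In the exceptional case we return an arbitrary estimate.

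\emph{Step 3: from a rule to probabilities.}
Let $\ell_y(x)=\log(\eta_y^z(x)/\eta_1^z(x))$, which lies in $[-3F,3F]$. For $y\ne1$, consider the box
\[
I_y=\{t:\ |t_1|\le F,\ |t_y|\le4F,\ -6F\le t_j\le-5F\text{ for }j\ne1,y\}\subset Q_{6F}.
\]
On $I_y$, no class other than $1$ and $y$ can maximize $\ell_j+t_j$. Class $y$ wins exactly when $t_y>t_1-\ell_y$, and $t_1-\ell_y\in[-4F,4F]$. So it wins on a fraction $1/2+\ell_y/(8F)$ of $I_y$. Accordingly, define $\hat\ell_1=0$ and
\[
\hat\ell_y(x)=8F\Bigl(\avg_{t\in I_y}\II\{\psi(x,t)=y\}-\frac12\Bigr),\qquad\hat\eta=\softmax(\hat\ell-s).
\]

Apply Lemma \ref{lem:window} with $I=Q_{6F}$, $\phi=\psi(x,\cdot)$ and $p=\eta^z(x)$. We have $|\hat\ell_y(x)-\ell_y(x)|\le C\chi_y$ and $p_y\ge e^{-6F}/K$. Since $\eta^u=\softmax(\ell-s)$, relations \eqref{eq:shift} and \eqref{eq:w1} give
\[
h^2(\hat\eta(x),\eta^u(x))\le\tfrac12\|\hat\ell(x)-\ell(x)\|_\infty^2\le C\,\reg(\psi(x,\cdot),\eta^z(x)).
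\]
Integrate over $x$, use \eqref{eq:ER} and \eqref{eq:psi}, and bound the loss by $2$ on the exceptional events. We obtain
\[
\EE\,h_\mu^2(\hat\eta,\eta^u)\le C\bigl\{\mathfrak c+\mathfrak h/\Gamma+e^{-cn/4}\bigr\}.
\]
Choose $\Gamma\ge C/\delta$ and take infima over $\hat G$ and $A$. This proves \eqref{eq:eq2}.

\emph{Step 4: rates.}
Both $\fC_n$ and $\fH_n$ are nonincreasing. The condition $r_n\lesssim r_{3n}$ implies $r_{\lfloor cn\rfloor}\asymp r_n$ and $e^{-cn}=o(r_n)$ for each $c>0$. By \eqref{eq:eq1}, $\fH_n\lesssim r_n$ implies $\fC_n\lesssim r_n$, and $\fC_n\gtrsim r_n$ implies $\fH_n\gtrsim r_n$.

Suppose $\fC_n\lesssim r_n$, and choose $\delta$ with $\delta r_n\le r_{3n}/2$. By \eqref{eq:eq2}, the ratios $x_j=\fH_{3^j}/r_{3^j}$ satisfy $x_{j+1}\le x_j/2+O(1)$. They are therefore bounded, and $\fH_n\lesssim r_n$.

Suppose $\fH_n\asymp r_n$, and choose $\delta$ with $\delta\fH_n\le\fH_{3n}/2$ for large $n$. Then \eqref{eq:eq2} gives $\fC_{\lfloor cn\rfloor}\gtrsim r_n$, and so $\fC_n\gtrsim r_n$. These four implications prove both equivalences.
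\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
For bounded normalized logits, the relative entropy, the squared Hellinger distance and the squared $L_2(\mu)$ distance between logits are equivalent. Including the shifts in $Q_{2R}$ adds only $O(\log(1/\delta))$ to the entropy. When these distances are equivalent and the entropy has order $\delta^{-\alpha}$, the minimax squared Hellinger risk has order $n^{-2/(2+\alpha)}$ \cite{YB99}.

This gives the lower bound on $\fH_n$ at $\mu=\mu_0$. The upper bound in \cite{YB99} comes from averaging the posterior predictives of the uniform prior on a $\delta$-net. That estimator does not involve $\mu$ and has risk $O(\delta^2+n^{-1}\log\cN)$. Using a net for $\|\cdot\|_{\mathcal M}$ shows that $\fH_n\asymp n^{-2/(2+\alpha)}$. Now apply Theorem \ref{thm:equiv}.
\end{proof}

\section{Training ReLU Networks with Cross-Entropy and 0-1 Loss}\label{sec:relu}

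We return to network teachers, with $\eta=\softmax(f^*)$. The weights may have any joint distribution, provided the output biases are independent of the rest and satisfy (A1). In particular, they may be i.i.d.\ Gaussian.

\begin{theorem}\label{thm:relu}
Let $f^*$ be such a random teacher, and let $\mu$ be any distribution on $[0,1]^d$. Let $A$ minimize the empirical cross-entropy over $\cF(L,N,S,B+1)$. Let $\hat G$ be given by Theorem \ref{thm:upper} with $m=\lfloor n/4\rfloor$ and $\tau=1/(1+2KM)$. Then, for $n\ge4$, the excess risk averaged over the teacher and the data satisfies
\[
\EE\,\cE(\hat G)\le C(1+KM)\,\frac{S\{L\log(2BN)+\log n\}}{n}+\PP\bigl(f^*\notin\cF(L,N,S,B)\bigr).
\]
Conversely, let $K=2$, $d=N$ and $2L+6\le S\le N^2$. There are an input distribution and a random teacher in $\cF(L,N,S,1)$, with independent output biases uniform on $[-1,1]$, for which every classifier has $\EE\,\cE(\hat G)\ge c\min\{1,S/n\}$.
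\end{theorem}

The input dimension enters only through $S$ and $\log N$. For networks of polylogarithmic size, as in \cite{HSC20}, the rate is $\tilde O(1/n)$, and the power of the logarithm does not depend on $d$.

Both the random bias and a change of estimator are needed for this improvement. In the next statement $K=2$, the input distribution $\mu$ is uniform on $[0,1]^d$, and $f$ denotes the difference of the two logits.

\begin{proposition}\label{prop:erm}
\textup{(a)} For every $n$ there are two teachers, each with at most two hidden units and with $\mu(|f|\le t)\le2t$ for all $t$, such that every classifier has expected excess risk at least $cn^{-2/3}$ on one of them.

\textup{(b)} Let $f$ be a nonconstant ReLU network. Let $\mathcal G_n$ be classes of classifiers that contain all thresholdings of $f$ and have VC dimension $W_n=o(n^{1/3}/\log n)$. For almost every $b\in\RR$ such that $f+b$ takes both signs, any empirical 0-1 loss minimizer $\hat G$ over $\mathcal G_n$, trained on the teacher $f+b$, satisfies
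\[
\EE\,\cE(\hat G)\gtrsim\frac{n^{-2/3}}{(W_n\log n)^2}.
\]
\end{proposition}

Students of polylogarithmic size have polylogarithmic VC dimension \cite{BHLM19}. So the exponent $2/3$ describes the worst teacher under the noise condition, and it limits the 0-1 loss minimizer on a typical teacher. The optimal exponent for a random teacher is $1$. Part (b) is a version of the cube-root phenomenon of \cite{KP90}.

\subsection{Proof of Theorem \ref{thm:relu}}

\begin{proof}
\emph{Upper bound.} We first recall the standard bound for maximum likelihood. Suppose the true logit lies in $\cF(L,N,S,B+1)$, and take a $1/m$-net of this class with $\cN$ elements. For a network $f$, let $\Lambda(f)$ be its log-likelihood ratio against the truth, and let $h^2(f)=h^2_\mu(\softmax f,\eta)$. Then
\[
\EE e^{\Lambda(f)/2}=(1-h^2(f)/2)^m\le e^{-mh^2(f)/2}.
\]
The net point $\bar f$ nearest to the minimizer has $\Lambda(\bar f)\ge-2$. Summing over the net gives $\EE\exp\{\Lambda(\bar f)/2+mh^2(\bar f)/2\}\le\cN$. By Jensen's inequality, $m\,\EE h^2(\bar f)\le2\log\cN+2$. With \eqref{eq:cover} and \eqref{eq:shift}, this yields
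\[
H_m(A;P)\le CS\{L\log(2BN)+\log m\}/m.
\]

Now write $f^*=f_0+b$, where $b$ is the vector of output biases, and condition on $f_0$. Apply \eqref{eq:main} with the weight $\rho(b)\II\{f_0+b\in\cF(L,N,S,B)\}$. Its envelope has integral at most $e$, and vanishes unless $f_0+b\in\cF(L,N,S,B+1)$. For the remaining values of $b$, bound the excess risk by $1$.

\emph{Lower bound.} Let $k=\lfloor\sqrt{S/8}\rfloor\ge1$, so that $2k\le d$. Let $\mu$ be uniform on the $k^2$ points $\mathbf e_i+\mathbf e_{k+j}$, $i,j\in[k]$, where the $\mathbf e_i$ are coordinate vectors. With $\vartheta_{ij}$ i.i.d.\ uniform on $[0,1]$, set
\[
f_1^*(x)=\sum_{j=1}^k\sigma\Bigl(\sum_{i=1}^k\vartheta_{ij}x_i+x_{k+j}-1\Bigr)+b_1,\qquad f_2^*(x)=b_2.
\]
Passing the nonnegative sum through the remaining layers, this network uses $k^2+3k+L+1\le S$ parameters. Its logit difference at the point $(i,j)$ is $z_{ij}=\vartheta_{ij}+b_1-b_2$.

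Reveal $b$ to the classifier. With probability at least $c$, we have $b_1-b_2\in[-3/4,-1/4]$. The $z_{ij}$ are then independent and uniform on a unit interval containing $[-1/4,1/4]$.

Suppose a given point is observed $l$ times, and let $0<z\le(l+1)^{-1/2}/4$. By \eqref{eq:shift}, the laws of its labels under the logits $z$ and $-z$ have relative entropy at most $1/32$. By Pinsker's inequality, the two error probabilities add up to at least $7/8$. Each error costs $\tanh(z/2)\ge z/3$. Integrating over $z$, the average excess risk at this point is at least $c/(l+1)$. Since $\EE l=n/k^2$, Jensen's inequality gives the bound $c/(1+n/k^2)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:erm}}

\begin{proof}
Let $u=n^{-1/3}$.

(a) Take $f_+(x)=\sigma(x_1)$ and $f_-(x)=\sigma(x_1)-2\sigma(u-x_1)$. Both have slope at least $1$ in $x_1$, which gives the noise condition. They differ by at most $2u$, on a set of measure $u$. By \eqref{eq:shift} and Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation. For $x_1\in[u/4,u/2]$ we have $f_+\ge u/4$ and $f_-\le-u/2$. Hence the two excess risks of any fixed classifier add up to at least $(u/4)\tanh(u/8)\ge cu^2$. The claim follows.

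(b) Constants may depend on $f$ and $b$. The image of Lebesgue measure on a nonconstant linear piece of $f$ has a positive density in the interior of its range. These ranges cover the range of $f$, up to finitely many points. So, for almost every $b$ under consideration, the distribution function of $f(X)$ has a finite positive derivative at $-b$. Consequently
\[
\mu(0<f+b\le u)\asymp u,\qquad \mu(|f+b|\le t)\le Ct\quad\text{for all }t>0.
\]
Let $G^*$ be the Bayes classifier. The second bound gives $\mu(G\ne G^*)\le Ct+C\cE(G)/t$ for $0<t\le1$, and so $\mu(G\ne G^*)\le C\sqrt{\cE(G)}$.

Write $\err_n$ and $\err$ for the empirical and population error rates. Let $G_u\in\mathcal G_n$ threshold $f+b$ at $u$. The variable $n\{\err_n(G^*)-\err_n(G_u)\}$ is a sum of i.i.d.\ terms in $\{0,\pm1\}$. Its variance has order $n^{2/3}$ and its mean is $O(n^{1/3})$. By the central limit theorem, there is $p_0>0$ such that, for large $n$, with probability at least $2p_0$,
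\begin{equation}\label{eq:gain}
\err_n(G^*)-\err_n(\hat G)\ge\err_n(G^*)-\err_n(G_u)\ge u^2.
\end{equation}

The local maximal inequality for VC classes (see the appendix of \cite{MN06}) states that
\[
\EE\sup_{G\in\mathcal G_n:\,\mu(G\ne G^*)\le v}\bigl|(\err_n-\err)(G)-(\err_n-\err)(G^*)\bigr|\le C\sqrt{\frac{vW_n\log n}{n}}+\frac{CW_n\log n}{n}.
\]
Call $G$ good if $\cE(G)\le\epsilon^4u^2/(W_n\log n)^2$. All good classifiers are covered by the choice $v=C\epsilon^2u/(W_n\log n)$, for which the right side is at most $(C\epsilon+o(1))u^2$.

Take $\epsilon$ small and recall that $\err(G)\ge\err(G^*)$. By Markov's inequality, with probability at least $1-p_0$, every good $G$ has $\err_n(G^*)-\err_n(G)<u^2$. Together with \eqref{eq:gain}, this shows that $\hat G$ fails to be good with probability at least $p_0$.
\end{proof}

\section{Discussion and Future Directions}

With a random output bias, classification is no harder than estimating the class probabilities in squared Hellinger loss. Under (A2) it is exactly as hard. Every risk bound for cross-entropy training that is uniform over the output biases therefore gives a classification bound of the same order.

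These results are statistical. The classifier of Theorem \ref{thm:upper} weighs exponentially many subsamples, and Appendix \ref{app:two} gives a cheap substitute with a weaker bound. The following questions remain open.
\begin{itemize}
\item Can the bound \eqref{eq:main} be attained with polynomially many calls to the learner?
\item Does the plain cross-entropy minimizer, without subsampling, attain it for ReLU networks?
\item Does the equivalence hold for other nonlinear link functions, or when the randomness lies in the hidden layers only?
\end{itemize}

\section{Appendix}

\subsection{A Version with Two Training Runs}\label{app:two}

Assume (A1), and let $\tau\le1/(16+2KM)$. Put $H=\sup_bH_m(A;P^b)+e^{-m/7}$, where $b$ ranges over the points within supremum distance $1$ of the support of $\rho$.

\begin{proposition}
There is a classifier that uses $5m$ observations and two calls to $A$ such that, for all $x>0$,
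\[
\PP\bigl(\cE(\hat G;P^b)>x\bigr)\le\frac{CH}{\tau x}+C\tau\sqrt{mH}+e^{-m/7}.
\]
The probability is over $b$, the data and the internal randomness.
\end{proposition}

\begin{proof}
Train a pilot $q$ on $m$ observations, and draw $s$ uniformly from $Q_\tau$. Use the notation of Lemma \ref{lem:transfer} with $a=\tau$, $\epsilon=1/5$ and $\lambda=2m$, so that $\theta\lambda\le3m$. The other $4m$ observations supply a $\theta\lambda$-sample, except with probability $e^{-m/7}$. Keep each of its points with probability $\pi(q(X_i),Y_i)$. Run $\sM_0$ on the retained points and return its classifier at $t=-s$.

If $q$ were replaced by the true $\eta^b$, the retained points would form a $2m$-sample from $P^{b+s}$. Substituting $u=b+s$ and using \eqref{eq:w3}, the expected excess risk would be at most
\[
\int V_{2m}(\sM_0,Q_\tau;P^u)\,\rho_\tau(u)\,du\le CH/\tau.
\]
By \eqref{eq:bern} and Pinsker's inequality, the actual and the ideal experiments are within $C\tau\sqrt{mH}$ in total variation. Markov's inequality completes the proof.
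\end{proof}

For fixed $K$ and $M$, taking $\tau$ to be a small multiple of $(1+mH)^{-1/2}$ gives excess risk $O(H\sqrt{1+mH})$ at any fixed confidence level. For random teachers in $\cF(L,N,S,B)$ this is $\tilde O((SL)^{3/2}/n)$. Two training runs therefore already give the optimal power of $n$.

\subsection{Teachers for the Difference of Densities}

In \cite{HSC20} the network represents the difference of the two class densities, whereas here it represents the logits. In both cases the Bayes classifier is the sign of a network. The density parametrization is linear, and for it an elementary dithering argument replaces the multiscale construction.

Let $\mu$ be a density on $[0,1]^d$, and let the labels $\pm1$ have joint densities $\{\mu\pm(f+b)\}/2$. Here $b$ is uniform on $[-R,R]$, $R\le1$ and $|f|+R\le\mu$. The class proportions must be left free, since a random bias changes them.

Draw $s$ uniformly from $[-R,R]$. Replace each observation, with probability $1/2$, by a uniform input with an independent label of mean $s$. The new joint densities are $\{\mu+1\pm(f+u)\}/4$, where $u=b+s$. They depend on $(b,s)$ only through $u$.

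Let $\hat g$ be any estimate of $g=f+u$ computed from the new data. The classifier $\operatorname{sign}(\hat g-s)$ errs at $x$ only if $s$ lies between $g(x)$ and $\hat g(x)$, and the error costs $|g(x)-s|$. The integral of this cost over $s$ is at most $(\hat g(x)-g(x))^2/2$. Since $(u,s)$ has density at most $1/(4R^2)$ and $|u|\le2R$,
\[
\EE\,\cE\bigl(\operatorname{sign}(\hat g-s)\bigr)\le\frac1{2R}\sup_{|u|\le2R}\EE\|\hat g-(f+u)\|_2^2.
\]
So the excess risk is linear in the squared error in this model as well. For a softmax teacher, the transformation from $P^b$ to $P^{b+s}$ depends on the unknown class probabilities, which is why Lemma \ref{lem:transfer} is needed.

\end{document}
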